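# Exchangeable priors for many unbalanced samples: a sharp threshold for admissible minimax estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the means of $k$ normal populations of dimension $p$, sampled with unequal precision, have an estimator that is admissible, minimax and Bayes against an exchangeable prior. For known scale, proportional covariance matrices, proportional loss matrices, bounded imbalance and large $k$, the answer is governed by a functional $A(H)$ of the limiting design. If $A(H)>p$, then for any fixed test level some proper exchangeable prior yields an estimator that dominates both the sample means and the preliminary test estimator. If $A(H)<p$, no exchangeable prior, proper or improper, yields an admissible minimax estimator. Under precision-weighted loss, the critical ratio of sample sizes is given by Bessel functions. It is about $4.15$, $8.09$ and $20.7$ for $p=1,2,3$, and is infinite for $p\ge4$. With unknown scale and at least $k$ error degrees of freedom, the same threshold decides minimaxity within a class of proper priors under which the means are independent of the scale.

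## 1. Introduction

Let $X_1,\dots,X_k$ be independent with
$$X_i\sim\mathcal N_p(\mu_i,\sigma^2V_i),\tag{1}$$
where the $V_i$ are known. The scale $\sigma^2$ is known, except in Section 3.3. We stack the observations and the means into vectors $X,\mu\in\mathbb R^N$, $N=pk$, and use the loss
$$\sigma^{-2}\sum_{i=1}^k(\delta_i-\mu_i)^\top Q_i(\delta_i-\mu_i).\tag{2}$$
Write $R(\mu,\delta)$ for the risk, and $V$, $Q$ for the block diagonal matrices formed from the $V_i$, $Q_i$. The estimator $X$ is minimax, with constant risk $R_0=\operatorname{tr}(VQ)$. Throughout, for fixed positive constants $v_0,w_-,w_+$, we assume
$$V_iQ_iV_i=w_iI_p,\qquad v_0I_p\le V_i\le I_p,\qquad w_-\le w_i\le w_+.\tag{3}$$

The main example is the one-way layout with sample sizes $n_i$, in which $V_i=I_p/n_i$. The precision-weighted loss $Q_i=V_i^{-1}$ gives $w_i=1/n_i$, and the loss $Q_i=I_p$ gives $w_i=1/n_i^2$. After rescaling, (3) says only that $\max n_i/\min n_i$ is bounded. More generally, a linear change of coordinates produces the first condition in (3) whenever the $V_i$ are proportional to one another and so are the $Q_i$.

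When the populations are thought to be similar, the classical procedure is to pool them if a test accepts $\mathcal H_0:\mu_1=\dots=\mu_k$. Sclove, Morris and Radhakrishnan [21] improved on this procedure with non-smooth rules. Ghosh and Sinha [15] and Imai, Kubokawa and Ghosh [16] proposed Bayes minimax alternatives to it. For the loss (2), the priors of [16], like that of Berger [3], are built from $V_i$ and $Q_i$. With $Q_i=V_i^{-1}$, for instance, the prior variance of $\mu_i$ is proportional to $1/n_i$. A belief that the populations are similar is more naturally expressed by an *exchangeable* prior, one that is invariant under permutations of $\mu_1,\dots,\mu_k$. This paper determines, for large $k$, when minimaxity forces us to give up exchangeability.

The tension between the two requirements is well known for particular estimators; see Bock [7], Brown [9], Casella [10] and the review by Morris and Lysy [19]. Berger and Robert [4] gave sufficient conditions for minimaxity under normal hierarchical priors. Maruyama, Brown and George [18] studied the weaker criterion of ensemble minimaxity. These results leave open whether some other exchangeable prior could remove the conflict, for example a heavy-tailed, sparse or nonparametric one.

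In Section 2, we define a functional $A(H)$ of the limiting distribution $H$ of the $w_i$. For large $k$, an exchangeable prior with an admissible minimax Bayes estimator exists if $A(H)>p$ and does not exist if $A(H)<p$. The case of equality is not decided. We then find the critical value of $\max w_i/\min w_i$, which is finite exactly when $p\le3$.

In Section 3, we construct the priors. When $A(H)>p$ and $k$ is large, we show that adding mass on $\mathcal H_0$ gives a proper Bayes minimax estimator that also dominates the preliminary test estimator of a given level. We then treat unknown scale for a class of product priors. Section 4 gives numerical values of the thresholds, and Section 5 contains the proofs.

## 2. Limits to exchangeability

### 2.1. A criterion for the design

For functions $f$ on $\mathbb R^p$ and $F$ on $\mathbb R^N$, put
$$Df=2\Delta f+|\nabla f|^2,\qquad D_wF=\sum_{i=1}^kw_i\{2\Delta_iF+|\nabla_iF|^2\},$$
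where $\nabla_i$ and $\Delta_i$ act on the $i$th block. A prior is a nonzero measure whose marginal density $m(x)$ is finite everywhere. With $\ell=\log m$, its generalized Bayes estimator is $\delta=X+\sigma^2V\nabla\ell(X)$. Under the usual integrability conditions, Stein's identity [22] gives
$$R(\mu,\delta)-R_0=\sigma^2\,\mathrm E\{D_w\ell(X)\}.\tag{4}$$

Let $\mathcal F$ be the linear space of smooth functions $f$ on $\mathbb R^p$ such that, as $|y|\to\infty$, we have $\nabla f(y)=O(|y|^{-1})$ and $\nabla^2f(y)=O(|y|^{-2})$, and $y\cdot\nabla f(y)$ has a limit. Define
$$A_f(w)=\inf_{y\in\mathbb R^p}\{-y\cdot\nabla f(y)-wDf(y)\},\qquad A(H)=\sup_{f\in\mathcal F}\int A_f\,dH.\tag{5}$$
Each $A_f$ is continuous. Dilating $f$ shows that $A(H)$ is unchanged when all the weights are multiplied by a constant.

**Theorem 1.** *Let $\sigma^2$ be known. Consider a sequence of designs satisfying (3) in which the empirical distribution of $w_1,\dots,w_k$ converges weakly to $H$. The following hold for all sufficiently large $k$.*

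*(a) If $A(H)>p$, there is a proper exchangeable prior whose Bayes estimator dominates $X$. This estimator is admissible and minimax.*

*(b) If $A(H)<p$, and the generalized Bayes estimator of an exchangeable prior is minimax, then the prior is improper and the estimator is inadmissible.*

Part (b) imposes no smoothness or hierarchical form on the prior, and it allows the prior to depend on the design. It concerns the risk itself, and not only the sign of the unbiased estimate in (4).

**Remark 1.** Definition (5) can be read informally as follows. Suppose that $\mu_i=\nu+\tau y_i$, where the random effects $y_i$ have density proportional to $e^f$. For large $\tau$, the risk difference is roughly proportional to $\sum w_iDf(y_i)$. Fitting $\tau$ makes the average of $-y_i\cdot\nabla f(y_i)$ equal to $p$. An exchangeable prior cannot control which $y_i$ is paired with which $w_i$, so the infimum in (5) is taken separately for each $w$.

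### 2.2. The critical imbalance

Let $I_\beta$ and $K_\beta$ be the modified Bessel functions of order $\beta=(p-2)/4$, and set
$$h_I(z)=4z\Big\{1-\frac{I_{\beta+1}(z)}{I_\beta(z)}\Big\},\qquad h_K(z)=4z\Big\{1+\frac{K_{\beta+1}(z)}{K_\beta(z)}\Big\}.$$
For $p\le3$, we show in Section 5.1 that the equations $h_I(z_1)=p$ and $h_K(z_2)=p$ have unique positive roots, with $z_1>z_2$. Define
$$\kappa_p=z_1/z_2\quad(p\le3),\qquad \kappa_p=\infty\quad(p\ge4).$$

**Theorem 2.** *(a) If $1\le\kappa<\kappa_p$, there is an $f\in\mathcal F$ with $\min_{1\le w\le\kappa}A_f(w)>p$. Hence $A(H)>p$ for every $H$ on $[1,\kappa]$.*

*(b) If $\kappa>\kappa_p$, there is a distribution $H$ on $\{1,\kappa\}$ with $A(H)<p$.*

Thus, for $p\ge4$, any bounded imbalance is compatible with exchangeability once there are enough populations. For $p\le3$, two distinct sample sizes can already rule it out.

**Remark 2.** Normal random effects with a power prior on their variance lead to the prior $|\mu|^{-u}$. It satisfies $D_w\log|\mu|^{-u}\le0$ exactly when $u+4\le2p\sum w_i/\max w_i$; compare [7]. Admissibility requires $u\ge N-2$. For large $k$, this familiar calculation covers all designs only up to the ratio $2$, in every dimension.

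**Remark 3.** The differential equation behind Theorem 2 is the self-similar form of Barenblatt's equation for elasto-plastic filtration [2]. Its anomalous exponents are studied in general by Armstrong and Trokhimtchouk [1]. Our proof is direct and does not use that theory.

## 3. Exchangeable Bayes minimax estimators

### 3.1. A class of hierarchical priors

Suppose that $f\in\mathcal F$ and $\varepsilon\in(0,1]$ satisfy
$$\frac1k\sum_{i=1}^kA_f(w_i)\ge p+2\varepsilon,\qquad r:=\Big\lfloor\frac{\varepsilon k}{2p+2}\Big\rfloor\ge2.\tag{6}$$
The limit of $-y\cdot\nabla f(y)$ is then at least $p+2\varepsilon$. Hence $g=e^f$ is $O(|y|^{-p-\varepsilon})$ and is integrable. For $\tau_0>0$, consider
$$\pi(\mu)\propto\left[\int_{\tau_0}^\infty\!\int_{\mathbb R^p}\Big\{\prod_{i=1}^k\tau^{-p}g\Big(\frac{\mu_i-\nu}{\tau}\Big)\Big\}^{1/r}\frac{d\nu\,d\tau}{\tau(\tau^2+|\nu|^2)^p}\right]^r.\tag{7}$$
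The mixing measure is finite, so $\pi$ is proper by Jensen's inequality.

With $r=1$, (7) would be an ordinary random effects prior with unknown centre and spread. Expanding the $r$th power shows that it is still hierarchical. Given $r$ pairs $(\nu_j,\tau_j)$, the $\mu_i$ are independent, with common density proportional to $\prod_jg\{(\cdot-\nu_j)/\tau_j\}^{1/r}$.

Let $B(\mu)=k^{-1}\sum|\mu_i-\bar\mu|^2$, where $\bar\mu=k^{-1}\sum\mu_i$.

**Theorem 3.** *Assume (3) and (6), with $\sigma^2$ known. There are constants $C_0,c_0>0$, depending only on $p,f,\varepsilon,w_+$, such that for $\tau_0\ge C_0\sigma$ the Bayes estimator against (7) satisfies*
$$R(\mu,\delta)\le R_0-\frac{c_0k\sigma^2}{\tau_0^2+B(\mu)}\qquad\text{for all }\mu.\tag{8}$$

Theorem 1(a) follows, because $A(H)>p$ implies (6) for some fixed $f,\varepsilon$ and all large $k$. When $B(\mu)$ stays bounded, the saving in (8) is of order $k$, wherever the means are centred.

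If $\kappa<\kappa_p$ and $k$ is large, Theorem 2(a) shows that one prior serves all designs and losses in (3) with $\max w_i/\min w_i\le\kappa$.

**Remark 4.** Mixing preserves superharmonicity, as exploited by George [14]. It need not preserve the weaker condition $D_w\ell\le0$, which is the one available for proper priors. Bhagwat, Strawderman and George [6] overcame this for finitely many targets by spreading out the components. We also spread the prior, through $\tau_0$. The power $r$ has two further roles. Taking $r\ge2$ preserves the inequality under mixing over all centres and spreads. Taking $r$ proportional to $k$ keeps $C_0$ independent of $k$.

### 3.2. Improvement on the preliminary test estimator

Let $J=(I_p,\dots,I_p)^\top$, and define
$$\hat\nu(x)=\Big(\sum V_i^{-1}\Big)^{-1}\sum V_i^{-1}x_i,\qquad \chi^2(x)=\sigma^{-2}(x-J\hat\nu)^\top V^{-1}(x-J\hat\nu).$$
The preliminary test estimator $\delta^{PT}$ equals $X$ if $\chi^2(X)$ exceeds the upper $\alpha$ point of $\chi^2_{N-p}$. Otherwise it equals $J\hat\nu$.

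We add to (7) a multiple of the measure on $\mathcal H_0$ under which the common mean $\nu$ has density proportional to $\pi(J\nu)$. The sum is again exchangeable.

**Theorem 4.** *In the setting of Theorem 1, suppose that $A(H)>p$, and fix $\alpha\in(0,1)$. For all sufficiently large $k$, there is a proper prior of this form whose Bayes estimator satisfies*
$$R(\mu,\delta)<\min\{R_0,\ R(\mu,\delta^{PT})\}\qquad\text{for all }\mu.$$

Hence the additional requirement of dominating the preliminary test estimator does not move the threshold.

### 3.3. Unknown scale

Now let $\eta=1/\sigma^2$ be unknown, and let $S\sim\sigma^2\chi_n^2$ be independent of $X$. We assume $n\ge k$, which holds in the one-way layout when every sample has at least two observations. As in [16, 23], we truncate the prior on $\eta$. For fixed $b>1$ and $L>0$, consider the proper priors
$$\pi(\mu)\,\eta^{-b}\,\mathbf 1(\eta\ge L)\,d\mu\,d\eta,\tag{9}$$
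where $\pi$ is a positive, continuous, exchangeable probability density.

**Theorem 5.** *Let the designs be as in Theorem 1, with $\sigma^2$ unknown and $n\ge k$. The following hold for all sufficiently large $k$.*

*(a) If $A(H)>p$, take $\pi$ from (7), with $L\tau_0^2$ a sufficiently large constant. The Bayes estimator against (9) has risk below $R_0$ for all $\mu$ and all $\sigma^2>0$. It is therefore admissible and minimax.*

*(b) If $A(H)<p$, no prior of the form (9) has a minimax Bayes estimator.*

Part (b) makes no claim about priors in which $\mu$ and $\sigma^2$ are dependent.

## 4. Numerical values

Table 1 gives rounded numerical values of the constants in Theorem 2. No proof depends on them. In the one-way layout, the critical value of $\max n_i/\min n_i$ is $\kappa_p$ for the precision-weighted loss and $\sqrt{\kappa_p}$ for $Q_i=I_p$.

**Table 1.** Critical imbalance.

| $p$ | $z_1$ | $z_2$ | $\kappa_p$ | $\sqrt{\kappa_p}$ |
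|---|---|---|---|---|
| 1 | 0.315 | 0.0759 | 4.15 | 2.04 |
| 2 | 0.790 | 0.0977 | 8.09 | 2.84 |
| 3 | 1.568 | 0.0759 | 20.7 | 4.55 |
| $\ge4$ | – | – | $\infty$ | $\infty$ |

For example, consider many scalar means under ordinary squared error. Sample sizes within a factor of $2$ always permit an exchangeable Bayes estimator that is admissible and minimax. Two sample sizes in the ratio $2.1$, in suitable proportions, do not. We have not tried to optimize the required $k$ or the constants in (8).

## 5. Proofs

Write $W=VQV$, $|x|_W^2=x^\top Wx$ and $\Delta_w=\sum w_i\Delta_i$. For a random vector $Y$, put $\operatorname{Var}_W(Y)=\operatorname{tr}\{W\operatorname{Cov}(Y)\}$. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 5.1. Proof of Theorem 2

For radial $f$, put $t=|y|^2/8$ and $h(t)=-y\cdot\nabla f(y)$. Then $Df=\{h^2-2(p-2)h-4th'\}/(8t)$. Consequently $A_f\ge\gamma$ on $[1,\kappa]$ if and only if
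$$4th'\ge E_\gamma(t,h):=h^2-2(p-2)h+8t\max\{\gamma-h,(\gamma-h)/\kappa\}.\tag{10}$$

Consider equality in (10). Put $z=t$ where $h\le\gamma$, and $z=t/\kappa$ where $h\ge\gamma$. In either region, the substitution $h=-4zU'/U$ gives
$$zU''+(p/2+2z)U'+(\gamma/2)U=0.$$
The regular solution ${}_1F_1(\gamma/4;p/2;-2z)$ starts a solution $h_\gamma$ with $h_\gamma(0)=0$. Since $E_\gamma$ is locally Lipschitz, if $h_p$ exists on $[0,t_1]$, then so does $h_\gamma$ for $\gamma$ near $p$, and $h_\gamma(t_1)$ is continuous in $\gamma$.

For $\gamma=p$, the general solution is $U=e^{-z}z^{-\beta}(c_1I_\beta+c_2K_\beta)$. Its two basic solutions give $h_I$ and $h_K$. Standard Bessel expansions yield
$$h_I(0)=0,\qquad h_I(z)=p+\frac{p(4-p)}{8z}+O(z^{-2})\quad(z\to\infty),\qquad h_K(0+)=2(p-2)_+,$$
and clearly $h_I<4z<h_K$. At the level $h=p$, the equation reads $4th'=p(4-p)$.

For $p\le3$, every crossing of that level is therefore upward. This proves that $z_1,z_2$ exist and are unique, and that $z_1>p/4>z_2$. For $p>4$, the level cannot be reached from below. For $p=4$, it is itself a solution. Thus $h_I<p$ everywhere when $p\ge4$.

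*Part (a), $p\le3$.* We have $h_p=h_I$ on $[0,z_1]$. The solution then continues from $z=z_1/\kappa>z_2$, where its value $p$ is less than $h_K(z)$. Taking $U>0$ there, we see that $c_1I_\beta/K_\beta+c_2$ is positive and has positive derivative. Since $I_\beta/K_\beta$ is increasing, $c_1>0$ and $U$ remains positive.

Hence $h_p$ exists for all $t$, exceeds $p$ after $z_1$, and tends to $p$. There is therefore a $t_1$ with $h_p(t_1)>p$ and $E_p(t_1,h_p(t_1))<0$. For $\gamma$ slightly larger than $p$, we still have $h_\gamma(t_1)>\gamma$ and $E_\gamma(t_1,h_\gamma(t_1))<0$. Continue $h_\gamma$ as a constant after $t_1$. This preserves (10), because $E_\gamma(t,h)$ decreases in $t$ when $h>\gamma$.

*Part (a), $p\ge4$.* Choose $t_1$ such that $E_\gamma(t,p+1)<0$ for $t\ge t_1$ and $\gamma\le p+1/2$. Take $\gamma$ slightly larger than $p$, so that $h_\gamma(t_1)<p$. After $t_1$, let $h$ rise linearly to $p+1$, steeply enough for (10) to hold, and then remain constant.

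In both cases $h$ is Lipschitz, smooth near zero and eventually constant. Mollifying it on a compact subset of $(0,\infty)$ causes an arbitrarily small error in (10). This error is absorbed by lowering $\gamma$ slightly while keeping $\gamma>p$. Then
$$f(y)=-\int_0^{|y|^2/8}\frac{h(t)}{2t}\,dt$$
belongs to $\mathcal F$ and proves (a).

*Part (b).* Let $\Sigma$ be the sphere of radius $\lambda=(8z_1)^{1/2}$. Define a positive continuous function $\psi$ as follows. Inside $\Sigma$, it is a multiple of $z^{-\beta}I_\beta(z)$ with $z=|y|^2/8$. Outside, it is a multiple of $z^{-\beta}K_\beta(z)$ with $z=|y|^2/(8\kappa_p)$.

Let $a=1$ inside $\Sigma$ and $a=\kappa$ outside. Normalize $\psi^2/a$ to be the density of a vector $Y$, and let $H$ be the law of $a(Y)$. For $f\in\mathcal F$, integration by parts gives
$$\int A_f\,dH\le\int\Big\{\Big(4\psi\nabla\psi-\frac{y\psi^2}{a}\Big)\cdot\nabla f-\psi^2|\nabla f|^2\Big\}\le\int\Big|2\nabla\psi-\frac{y\psi}{2a}\Big|^2=p+\mathcal E(\kappa),$$
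where
$$\mathcal E(\kappa)=\int\Big\{4|\nabla\psi|^2+\frac{|y|^2\psi^2}{4a^2}\Big\}-\Big(1-\frac1\kappa\Big)\lambda\int_\Sigma\psi^2.$$
For fixed $\psi$, this is strictly decreasing in $\kappa$.

At $\kappa=\kappa_p$, we have $\Delta\psi=|y|^2\psi/(16a^2)$ off $\Sigma$. By Green's formula, the first integral in $\mathcal E(\kappa_p)$ equals $\lambda\int_\Sigma\psi^2$ multiplied by
$$\frac{I_{\beta+1}(z_1)}{I_\beta(z_1)}+\frac{K_{\beta+1}(z_2)}{\kappa_pK_\beta(z_2)}=1-\frac p{4z_1}+\frac1{\kappa_p}\Big(\frac p{4z_2}-1\Big)=1-\frac1{\kappa_p}.$$
Thus $\mathcal E(\kappa_p)=0$, and $A(H)<p$ for $\kappa>\kappa_p$. $\square$

### 5.2. Proof of Theorem 3

Here constants depend only on $p,f,\varepsilon,w_+$. Note that $4\le k/r\le C$. Put
$$\varphi=\log\pi,\qquad y_i=(x_i-\nu)/\tau,\qquad u=\sum f(y_i)-N\log\tau.$$
Let $\mathrm E^*$ denote expectation over $(\nu,\tau)$, with density proportional to the integrand of (7) at $\mu=x$. Set $T(x)=\mathrm E^*\tau^{-2}\le\tau_0^{-2}$.

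**Lemma 1.** *For every $x$:*

*(i) $D_w\varphi\le-\varepsilon kT$.*

*(ii) $|\nabla\varphi|^2\le CkT$, $\ \|\nabla^2\varphi\|_{\rm op}\le CT$, and $|\nabla\log T|\le C/(\tau_0\sqrt k)$.*

*(iii) $T(x)\ge c/\{\tau_0^2+B(x)\}$.*

*Proof.* Differentiation gives
$$\nabla\varphi=\mathrm E^*\nabla u,\qquad\nabla^2\varphi=\mathrm E^*\nabla^2u+\frac{\operatorname{Cov}^*(\nabla u)}r,\qquad\nabla T=\frac{\operatorname{Cov}^*(\tau^{-2},\nabla u)}r.$$
Since $|\nabla u|^2\le Ck\tau^{-2}$ and $\|\nabla^2u\|_{\rm op}\le C\tau^{-2}$, (ii) follows. The same formulas give
$$D_w\varphi=\mathrm E^*D_wu-(1-2/r)\operatorname{Var}_W^*(\nabla u)\le\mathrm E^*D_wu.$$

We have $\tau\partial_\tau u=-\sum y_i\cdot\nabla f(y_i)-N$. Thus (5) and (6) imply $D_wu\le\tau^{-2}(\tau\partial_\tau u-2\varepsilon k)$. Integrate by parts in $\tau$, using $e^{u/r}\partial_\tau u=r\partial_\tau e^{u/r}$. The boundary term at $\tau_0$ is negative, and $-\tau\partial_\tau\log\{\tau^{-2}(\tau^2+|\nu|^2)^{-p}\}\le2p+2$. Hence
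$$\mathrm E^*(\tau^{-1}\partial_\tau u)\le(2p+2)rT\le\varepsilon kT,$$
which proves (i).

For (iii), put $\tau_1^2=\tau_0^2+B(x)$ and $\nu=\bar x+\tau z$. Since $f$ is Lipschitz, $|\sum f(y_i)-kf(-z)|\le Ck$ for $\tau\ge\tau_1$. Moreover, $e^{kf(-z)/r}\le C(1+|z|)^{-4p}$, and the ratio of $\tau^2+|\nu|^2$ to $\tau^2+|\bar x|^2$ lies between $\{2(1+|z|^2)\}^{-1}$ and $2(1+|z|^2)$.

Integrate over $z$. On $[\tau_1,\infty)$, the density of $\tau$ is then proportional, up to factors between $c$ and $C$, to
$$\tau^{p-1-N/r}(\tau^2+|\bar x|^2)^{-p}.$$
As $N/r\ge4p$, it follows that $\Pr^*(\tau>2\tau_1)\le C\Pr^*(\tau_1\le\tau\le2\tau_1)$. Therefore $\Pr^*(\tau\le2\tau_1)\ge c$, which gives (iii). $\square$

Let $\mathrm E^x$ denote posterior expectation given $X=x$.

**Lemma 2.** *If $\sigma\le\tau_0$, then*
$$\mathrm E^xT(\mu)\ge cT(x),\qquad\mathrm E^x|\nabla\varphi(\mu)-\nabla\varphi(x)|^2\le C(\sigma/\tau_0)^2kT(x).$$

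*Proof.* Relative to $\mathcal N(0,\sigma^2V)$, the posterior density of $\xi=\mu-x$ is proportional to $e^{\varphi(x+\xi)-\varphi(x)}$. By Lemma 1(ii), the exponent is at most $|\xi|^2/(8\sigma^2)+Ck$ in absolute value. Bounding numerator and denominator separately gives $\mathrm E^x\exp\{|\xi|^2/(4\sigma^2)\}\le e^{Ck}$.

By Jensen's inequality, $\zeta=|\xi|/(\sigma\sqrt k)$ therefore satisfies $\mathrm E^xe^{\zeta^2/4}\le C$. On the segment from $x$ to $\mu$, the ratio $T/T(x)$ lies between $e^{-C\zeta}$ and $e^{C\zeta}$. This gives the first assertion. It also gives
$$|\nabla\varphi(\mu)-\nabla\varphi(x)|\le C\sigma\sqrt k\,T(x)\,\zeta e^{C\zeta},$$
and the second assertion follows from $T\le\tau_0^{-2}$. $\square$

Differentiating $m=\pi*\mathcal N(0,\sigma^2V)$ through $\pi$ yields
$$\nabla\ell=\mathrm E^x\nabla\varphi,\qquad D_w\ell=\mathrm E^xD_w\varphi+\operatorname{Var}^x_W(\nabla\varphi).\tag{11}$$
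If $\sigma/\tau_0$ is small enough, the two lemmas give a constant $c_1>0$ such that
$$D_w\ell(x)\le-c_1kT(x).\tag{12}$$
The first two derivatives of $\ell$ are bounded, so (4) applies. Now (8) follows from Lemma 1(iii), Jensen's inequality and $\mathrm EB(X)\le B(\mu)+p\sigma^2$. $\square$

### 5.3. Proof of Theorem 4

Take $\sigma=1$. We choose a small $\theta>0$, then a large $\tau_0$, and finally a large $k$. By Lemma 1, $\varphi$ is Lipschitz with constant $K=C\sqrt k/\tau_0$. In particular, $\pi(J\nu)$ is bounded by a multiple, depending on $k$, of $\int_{|\mu-J\nu|\le1}\pi$. Thus $\int\pi(J\nu)\,d\nu<\infty$, and the enlarged prior is proper.

Let $m_0,\delta_0$ be the marginal and the Bayes estimator of the component on $\mathcal H_0$, and let $m_1,\delta_1$ be those of (7). Choose the weight of the first component so that
$$m_0(x)=e^{\{(1+2\theta)N-\chi^2(x)\}/2}\,\mathrm E\,\pi(J\hat\nu+\xi),\qquad\xi\sim\mathcal N\{0,J(J^\top V^{-1}J)^{-1}J^\top\}.$$
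The covariance of $\xi$ is at most $V\le I_N$. Gaussian integration by parts gives $|\delta_0-J\hat\nu|\le K$ and $|\delta_1-x|\le K$.

Each of $|\log\mathrm E\pi(J\hat\nu+\xi)-\varphi(J\hat\nu)|$ and $|\log m_1(x)-\varphi(x)|$ is at most $K\sqrt N+K^2/2$. Also $|\varphi(x)-\varphi(J\hat\nu)|\le K\chi(x)$. Therefore
$$\Big|\log\frac{m_0}{m_1}-\frac{(1+2\theta)N-\chi^2}2\Big|\le\frac{C(N+\chi^2)}{\tau_0}.$$
The Bayes estimator is $\delta=q\delta_0+(1-q)\delta_1$, where $q=m_0/(m_0+m_1)$. For large $\tau_0$, and with $c$ depending on $\theta$,
$$1-q\le e^{-cN}\ \text{ if }\chi^2\le(1+\theta)N,\qquad q\le e^{-c\chi^2}\ \text{ if }\chi^2\ge(1+3\theta)N.\tag{13}$$

Let $d^2=\chi^2(\mu)$, so that $\chi^2(X)$ is noncentral $\chi^2_{N-p}(d^2)$ and $kB(\mu)\le d^2$. Theorem 3 gives
$$R(\mu,\delta_1)\le R_0-\Gamma,\qquad\Gamma=c_0k/(\tau_0^2+d^2/k).$$
Call an event *rare* if its probability is $O(e^{-c(k+d^2)})$. The events declared rare below are so by Gaussian concentration of norms. All the losses involved have $L^2$ norm $O(k+d^2)$. Hence rare events contribute $o(\Gamma)$ to the risks, uniformly in $\mu$.

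Let $L_0,L_1$ be the losses of $\delta_0,\delta_1$. Then $L_0\le C(d^2+Z+K^2)$ for a variable $Z\sim\chi_p^2$. Take $\tau_0$ so large that $K^2\le\theta k$. When $d^2\le4\theta N$, we obtain $\mathrm EL_0\le C_1\theta k$, and $L_0\le C_1\theta k$ outside a rare event. Here $C_1$ does not depend on $\theta$. Since $R_0\ge w_-N$, we can fix $\theta$ so that $C_1\theta k\le\alpha R_0/4$.

*Case $d^2\le\theta N/2$.* The event $\chi^2(X)>(1+\theta)N$ is rare. By (13) and convexity of the loss, $R(\mu,\delta)\le\alpha R_0/4+o(k)$. On the other hand, the test rejects with probability at least $\alpha$, and the loss of $X$ has standard deviation $O(\sqrt k)$. Thus $R(\mu,\delta^{PT})\ge\alpha R_0-O(\sqrt k)$, and the assertion holds.

*Case $d^2>\theta N/2$.* The critical value is $N+O(\sqrt N)$, so acceptance is rare and $R(\mu,\delta^{PT})\ge R_0-o(\Gamma)$. The loss of $\delta$ is at most $L_1+q(L_0-L_1)_+$.

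- If $d^2\le4\theta N$, then $L_0\le R_0/4\le L_1$ outside a rare event, provided $\tau_0$ is large.
- If $d^2>4\theta N$, then $\chi^2(X)\ge N+3d^2/4$ outside a rare event, and the second bound in (13) applies.

In either situation $R(\mu,\delta)\le R_0-\Gamma+o(\Gamma)$, which completes the proof. $\square$

### 5.4. Proof of Theorem 1(b)

Call $F\in H^1_{\rm loc}(\mathbb R^N)$ a *supersolution* if
$$\int\zeta^2|\nabla F|_W^2\le4\int\zeta\,\nabla\zeta^\top W\nabla F\qquad\text{for all }0\le\zeta\in C_c^\infty.\tag{14}$$
This is the weak form of $D_wF\le0$. It is preserved by dilations and by weak limits in $H^1_{\rm loc}$.

The next lemma bounds the rate at which an exchangeable supersolution can decrease. Its first step is a duality argument in the manner of Donsker and Varadhan [11].

**Lemma 3.** *Let $A(H)<\gamma<p$. For all large $k$, there is a bounded, compactly supported probability density $\Phi$ on $\mathbb R^N$ such that every exchangeable supersolution satisfies*
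$$-\int\Phi(y)\,y\cdot\nabla F(y)\,dy\le\gamma k.\tag{15}$$

*Proof. Step 1: duality.* For $f\in\mathcal F$, the function $-y\cdot\nabla f-wDf$ is continuous on the compact space $(\mathbb R^p\cup\{\infty\})\times[w_-,w_+]$, and it is concave in $f$. The laws $P$ on this space with second marginal $H$ form a compact convex set. The minimum over $P$ of the integral of this function is $\int A_f\,dH$. Fan's minimax theorem [13] therefore gives a pair $(Y,\Omega)$ with $\Omega\sim H$ and
$$\mathrm E\{-Y\cdot\nabla f(Y)-\Omega Df(Y)\}\le A(H)\qquad\text{for all }f\in\mathcal F.\tag{16}$$

Take $f=-(M/2)\log(1+t|y|^2)$ and let $t\downarrow0$. This gives $M\Pr(Y=\infty)\le A(H)$ for all $M>0$, so $Y$ is finite almost surely. By averaging, we may assume that the joint law is invariant under orthogonal transformations of $Y$.

Let $Y'=Y+tZ$, with $Z$ an independent standard normal vector. Suppose that $\nabla f$ has compact support. Apply (16) to $\lambda f(\cdot+tz)$, where $0<\lambda<1$, and use
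$$-tz\cdot\nabla f\le(1-\lambda)\Omega|\nabla f|^2+\frac{t^2|z|^2}{4(1-\lambda)w_-}.$$
Averaging over $z$ gives
$$\mathrm E\{-Y'\cdot\nabla f(Y')-\Omega Df(Y')\}\le\frac{A(H)}\lambda+\frac{pt^2}{4(1-\lambda)w_-}=:\gamma_1.$$
Choose $\lambda$ and $t$ so that $\gamma_1<\gamma$.

Let $\psi^2$ be the density of $Y'$, and let $a(y)=\mathrm E(\Omega\mid Y'=y)$. Both $\psi$ and $a$ are smooth, positive and radial. The last expectation equals
$$\int a\psi^2(2v\cdot\nabla f-|\nabla f|^2),\qquad v=\frac{2\nabla(a\psi^2)-y\psi^2}{2a\psi^2}.$$
A radial cutoff of the radial field $v$ is the gradient of an element of $\mathcal F$. Letting the cutoff increase to one, we obtain
$$\mathcal J(\psi,a):=\int\frac{|4a\nabla\psi+2\psi\nabla a-y\psi|^2}{4a}\le\gamma_1.$$

The Gaussian convolutions $\psi^2$ and $a\psi^2$ have finite Fisher information. Hence $\nabla\psi$ and $\psi\nabla a$ are in $L^2$, and the last display puts $y\psi$ in $L^2$ too. Let $\bar w$ be the mean of $H$. For small $\theta>0$, we can therefore replace $a$ by $(1-\theta)a+\theta\bar w$ and retain $\mathcal J<\gamma$.

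*Step 2: weights generated by the design.* Let $\mathcal C_k$ be the convex cone generated by the permutations of $(w_1,\dots,w_k)$. For a law $G$, let $\Lambda_G(t)=\int_0^tG^{-1}\big/\int_0^1G^{-1}$ be its Lorenz curve. We identify vectors with their empirical laws. By Rado's theorem on majorization [17], a positive vector $z$ belongs to $\mathcal C_k$ if $\Lambda_z\ge\Lambda_w$.

By Theorem 2(a), $H$ is not a point mass. Let $G$ be the law of $a(Y')$, which has mean $\bar w$. Conditional Jensen's inequality gives
$$\Lambda_G(t)\ge(1-\theta)\Lambda_H(t)+\theta t>\Lambda_H(t),\qquad0<t<1.$$
The range of $a$ lies in an interval $[a_-,a_+]$ strictly between the endpoints of the support of $H$. Choose a small $t_0$ with
$$\Lambda_H(t_0)<t_0a_-/\bar w,\qquad1-\Lambda_H(1-t_0)>t_0a_+/\bar w.$$

Let $\mathsf d$ be the $L^1$ Wasserstein distance. We claim that, for some $d_0>0$ and all large $k$,
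$$z\in[a_-,a_+]^k,\quad\mathsf d(z,G)\le2d_0\quad\Longrightarrow\quad z\in\mathcal C_k.\tag{17}$$
On $[t_0,1-t_0]$, the inequality $\Lambda_z\ge\Lambda_w$ follows from uniform convergence of Lorenz curves. For $t\le t_0$, convexity gives
$$\Lambda_z(t)\ge ta_-/\bar z\ge t\Lambda_w(t_0)/t_0\ge\Lambda_w(t).$$
The interval $[1-t_0,1]$ is handled in the same way with $a_+$. This proves (17).

Now multiply $\psi$ by a smooth cutoff of large radius and renormalize. We obtain $\psi\in C_c^\infty$ with $\int\psi^2=1$ and $\mathcal J(\psi,a)<\gamma$, such that the law $G'$ of $a$ under $\psi^2$ is within $d_0$ of $G$.

*Step 3: passage to $k$ populations.* Put $a_i=a(y_i)$, and define
$$\omega(y)=\big[1-\mathsf d\{(a_1,\dots,a_k),G'\}/d_0\big]_+,\qquad\Psi(y)=\omega(y)\prod_i\psi(y_i).$$
On the support of the product, $|\nabla_i\omega|\le C/k$ almost everywhere. The law of large numbers gives $\int\Psi^2\to1$.

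Suppose first that $F$ is smooth. Exchangeability implies $D_zF\le0$ for every $z\in\mathcal C_k$. By (17), $\Psi^2\sum a_i(2\Delta_iF+|\nabla_iF|^2)\le0$. Integrating by parts and completing the square, we find
$$-\int\Psi^2\,y\cdot\nabla F\le\sum_i\int\frac{|4a_i\nabla_i\Psi+2\Psi\nabla a(y_i)-y_i\Psi|^2}{4a_i}\le\Big\{\sqrt{k\mathcal J(\psi,a)}+\frac C{\sqrt k}\Big\}^2.$$
The last step is Minkowski's inequality, with the terms containing $\nabla_i\omega$ separated out. Thus $\Phi=\Psi^2/\int\Psi^2$ satisfies (15) for large $k$.

For general $F$, convolve with radial probability kernels $\zeta^2$ that shrink to a point. By (14) and Jensen's inequality, the convolutions are smooth exchangeable supersolutions. Inequality (15) passes to the limit. $\square$

We now prove the theorem. Take $\sigma=1$ and $A(H)<\gamma<\gamma'<p$. Fix $k$ so large that Lemma 3 holds and $\gamma'k<N-2$. Constants may now depend on $k$ and on the prior. Suppose that an exchangeable prior $\Pi$, with marginal $m=e^\ell$, has a minimax generalized Bayes estimator.

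*The gradient of $\ell$ is bounded.* Minimaxity gives $\mathrm E_\mu|\nabla\ell(X)|_W^2\le4R_0$. Hence $\int_{|x-\mu|\le1}|\nabla\ell|^2\le C$ for every $\mu$. The function $\ell(x)+(x-\mu)^\top V^{-1}(x-\mu)/2$ is convex. By monotonicity, its gradient has norm at least $|\nabla\ell(\mu)|/2$ throughout the cone with vertex $\mu$, axis $\nabla\ell(\mu)$ and half-angle $60^\circ$. Therefore $|\nabla\ell|\le C$.

*The averaged log marginal is a supersolution.* Put $F(\mu)=\mathrm E_\mu\ell(X)$ and $q(\mu)=\mathrm E_\mu|\nabla\ell(X)|_W^2$. Then $|F-\ell|\le C$ and $q\ge|\nabla F|_W^2$. Differentiating the normal density shows that
$$2\Delta_wF+q=R(\mu,\delta)-R_0\le0.$$
In particular, $D_wF\le0$. Testing against $\zeta^2$ and applying the Cauchy–Schwarz inequality gives $\int\zeta^2q\le16\int|\nabla\zeta|_W^2$. Thus, on every ball $\mathcal B$ of radius $\lambda\ge1$,
$$\int_{\mathcal B}\big(|\nabla F|^2+|\nabla\ell|^2\big)\le C\lambda^{N-2}.\tag{18}$$

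*Symmetry is recovered at large scales.* The function $F$ need not be exchangeable, because the $V_i$ differ. However, $\ell_*=\log\{\Pi*\mathcal N(0,I_N)\}$ is exchangeable. Let $\xi\sim\mathcal N(0,I_N-V)$ and $\Theta=\ell(x+\xi)-\ell(x)$. Then $\ell_*(x)-\ell(x)=\log\mathrm Ee^\Theta$ and $|\Theta|\le C|\xi|$. Consequently,
$$|\ell_*(x)-\ell(x)|\le\mathrm E\big(|\Theta|e^{C|\xi|}\big).$$
By (18), $\int_{\mathcal B}|\ell(x+\xi)-\ell(x)|\,dx\le C|\xi|\lambda^{N-1}$ for every $\xi$. The same bound controls $F-\ell$. Hence
$$\int_{\mathcal B}|F-\ell_*|\le C\lambda^{N-1}.\tag{19}$$

Put $F_\lambda(y)=F(\lambda y)$. By (18) and the Poincaré inequality, these functions are bounded in $H^1_{\rm loc}$ after constants are subtracted. By (19), every weak limit as $\lambda\to\infty$ is an exchangeable supersolution. Lemma 3 now gives
$$\liminf_{\lambda\to\infty}\lambda\frac d{d\lambda}\int\Phi F_\lambda=\liminf_{\lambda\to\infty}\int\Phi\,y\cdot\nabla F_\lambda\ge-\gamma k.$$
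Therefore $\int\Phi F_\lambda\ge-\gamma'k\log\lambda-C$ for $\lambda\ge1$.

*The marginal decreases too slowly.* The positive function $U=e^{F/2}$ satisfies $\Delta_wU\le0$. For $|x|=\lambda$, apply the mean value inequality on an ellipsoid $\{x+W^{1/2}z:|z|\le C\lambda\}$ that contains $\lambda\operatorname{supp}\Phi$. Together with Jensen's inequality, this yields
$$U(x)\ge c\int\Phi(y)U(\lambda y)\,dy\ge c\lambda^{-\gamma'k/2}.$$
Since $|F-\ell|\le C$, we have $m(x)\ge c|x|^{-\gamma'k}$ for $|x|\ge1$. Hence $\Pi$ is improper.

Finally, we use Brown's criterion [8]; see also [5]. In coordinates with identity covariance, a generalized Bayes estimator is inadmissible if
$$\int_1^\infty\lambda^{1-N}\operatorname*{ave}_{|x|=\lambda}\{1/m(x)\}\,d\lambda<\infty.$$
Admissibility does not depend on the positive definite matrix in the quadratic loss [20]. Our lower bound on $m$ survives a linear change of coordinates, and $\gamma'k<N-2$. The integral therefore converges. $\square$

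### 5.5. Proof of Theorem 5

Let $m_\eta=e^{\ell_\eta}$ be the marginal density of $X$ given $\eta$. Write $\langle\cdot\rangle$ for expectation under the posterior density
$$q(\eta)=\frac{\eta^{n/2-b}e^{-\eta s/2}m_\eta(x)}{M(x,s)},\qquad\eta\ge L,$$
where $M$ is the normalizing integral. Put $\bar\eta=\langle\eta\rangle$ and $h=\langle\nabla\ell_\eta\rangle=\nabla\log M$. Under the loss (2), the Bayes estimator is $x+VG$ with $G=h/\bar\eta$.

*Part (a).* Let $\vartheta=1/(L\tau_0^2)$, so that $\sigma^2/\tau_0^2\le\vartheta$ on the support of the prior. For small $\vartheta$, Lemmas 1 and 2, (11) and (12) give
$$\langle D_w\ell_\eta\rangle\le-c_1kT,\qquad\operatorname{Var}_W(\nabla\ell_\eta)\le C\vartheta kT,\qquad|h|_W^2\le CkT.\tag{20}$$

The heat equation and Lemma 1(ii) give $|\eta\partial_\eta\ell_\eta|\le C\vartheta k$. Hence
$$(\eta q)'/q=n/2+\rho(\eta)-\eta s/2,\qquad|\rho|\le\theta n/2,$$
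where $\rho=1-b+\eta\partial_\eta\ell_\eta$. Since $n\ge k$, we can make $\theta\le1/2$ as small as we wish by taking $\vartheta$ small and $k$ large.

The inequality $\int(\eta q)'=-Lq(L)\le0$ yields $s\bar\eta\ge(1-\theta)n$. Next,
$$\int\{(\eta-\bar\eta)\eta q\}'=(\bar\eta-L)Lq(L)\ge0$$
yields $s\operatorname{Var}(\eta)/2\le\bar\eta+\operatorname{Cov}(\eta,\rho)$. Thus $z=\operatorname{Var}(\eta)^{1/2}/\bar\eta$ satisfies $z^2\le4/n+2\theta z$, and so $z\le2\theta+2/\sqrt n$.

These bounds show that $G$ and its first derivatives are bounded. By Stein's identity and the chi-square identity [12], the risk difference at every $(\mu,\sigma^2)$ is the expectation of
$$\widehat R=2\operatorname{tr}(W\nabla G)+(n-2)|G|_W^2/s+2\partial_s|G|_W^2.$$
Differentiating the posterior expectations gives
$$\bar\eta\widehat R=\langle D_w\ell_\eta\rangle+\operatorname{Var}_W(\nabla\ell_\eta)-\frac{4h^\top W\operatorname{Cov}(\eta,\nabla\ell_\eta)}{\bar\eta}+|h|_W^2\Big\{\frac{n-2}{s\bar\eta}-1+2z^2\Big\}.$$
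By (20), this is at most $\{-c_1+C(\vartheta+\theta+z)\}kT$. It is negative when $\vartheta$ is small and $k$ is large.

*Part (b).* Suppose that the estimator is minimax, and put $n'=n+2-2b$, which is positive for large $k$. Since $\pi$ is continuous and integrable, $m_\eta\to\pi$ locally uniformly as $\eta\to\infty$. It follows that, as $s\to0$,
$$s^{n'/2}M(x,s)\to C\pi(x),\qquad s\bar\eta\to n',\tag{21}$$
locally uniformly in $x$.

Write $S=\sigma^2t$ with $t\sim\chi_n^2$, and set
$$G_\sigma(x,t)=G(x,\sigma^2t)/\sigma^2=t\,\nabla\log M/(s\bar\eta).$$
For $0\le\zeta\in C_c^\infty$, let $\zeta_\sigma^2=\zeta^2*\mathcal N(0,\sigma^2V)$. Integrate the inequality $R\le R_0$ against $\zeta^2(\mu)\,d\mu$ and complete the square. This gives
$$\mathrm E_t\int|\zeta_\sigma G_\sigma-2\nabla\zeta_\sigma|_W^2\le4\int|\nabla\zeta_\sigma|_W^2\le4\int|\nabla\zeta|_W^2,\tag{22}$$
where the last step is the Cauchy–Schwarz inequality.

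As $\sigma\to0$, we have $\zeta_\sigma\to\zeta$ uniformly and $\nabla\zeta_\sigma\to\nabla\zeta$ weakly in $L^2$. By (22), $G_\sigma$ is bounded in $L^2$ on compact subsets of $\mathbb R^N\times(0,\infty)$. Together with (21), this shows that $\varphi=\log\pi$ is in $H^1_{\rm loc}$, and that $G_\sigma\to t\nabla\varphi/n'$ weakly on such sets.

Use lower semicontinuity in (22), with $\mathrm Et=n$ and $\mathrm Et^2=n(n+2)$. We obtain
$$\frac{n+2}{n'}\int\zeta^2|\nabla\varphi|_W^2\le4\int\zeta\,\nabla\zeta^\top W\nabla\varphi.$$
Since $n'\le n+2$, the function $\varphi$ is an exchangeable supersolution.

Apply Lemma 3 to its dilations, with $A(H)<\gamma<p$. This gives $\int\Phi(y)\varphi(\lambda y)\,dy\ge-\gamma k\log\lambda-C$ for $\lambda\ge1$. By Jensen's inequality,
$$c\lambda^{-\gamma k}\le\int\Phi(y)\pi(\lambda y)\,dy\le\lambda^{-N}\sup\Phi.$$
This fails for large $\lambda$, because $\gamma k<N$. $\square$

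## References

[1] S.N. Armstrong, M. Trokhimtchouk, Long-time asymptotics for fully nonlinear homogeneous parabolic equations, Calc. Var. Partial Differential Equations 38 (2010) 521–540.

[2] G.I. Barenblatt, G.I. Sivashinskii, Self-similar solutions of the second kind in nonlinear filtration, Prikl. Mat. Mekh. 33 (1969) 861–870.

[3] J.O. Berger, Admissible minimax estimation of a multivariate normal mean with arbitrary quadratic loss, Ann. Statist. 4 (1976) 223–226.

[4] J.O. Berger, C. Robert, Subjective hierarchical Bayes estimation of a multivariate normal mean: on the frequentist interface, Ann. Statist. 18 (1990) 617–651.

[5] J.O. Berger, W. Strawderman, D. Tang, Posterior propriety and admissibility of hyperpriors in normal hierarchical models, Ann. Statist. 33 (2005) 606–646.

[6] P. Bhagwat, W.E. Strawderman, E.I. George, Proper Bayes minimax multiple shrinkage estimation, arXiv:2607.23717 (2026).

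[7] M.E. Bock, Minimax estimators of the mean of a multivariate normal distribution, Ann. Statist. 3 (1975) 209–218.

[8] L.D. Brown, Admissible estimators, recurrent diffusions, and insoluble boundary value problems, Ann. Math. Statist. 42 (1971) 855–903.

[9] L.D. Brown, Estimation with incompletely specified loss functions (the case of several location parameters), J. Amer. Statist. Assoc. 70 (1975) 417–427.

[10] G. Casella, Minimax ridge regression estimation, Ann. Statist. 8 (1980) 1036–1056.

[11] M.D. Donsker, S.R.S. Varadhan, On a variational formula for the principal eigenvalue for operators with maximum principle, Proc. Natl. Acad. Sci. USA 72 (1975) 780–783.

[12] B. Efron, C. Morris, Families of minimax estimators of the mean of a multivariate normal distribution, Ann. Statist. 4 (1976) 11–21.

[13] K. Fan, Minimax theorems, Proc. Natl. Acad. Sci. USA 39 (1953) 42–47.

[14] E.I. George, Minimax multiple shrinkage estimation, Ann. Statist. 14 (1986) 188–205.

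[15] M. Ghosh, B.K. Sinha, Empirical and hierarchical Bayes competitors of preliminary test estimators in two sample problems, J. Multivariate Anal. 27 (1988) 206–227.

[16] R. Imai, T. Kubokawa, M. Ghosh, Bayesian simultaneous estimation for means in $k$-sample problems, arXiv:1711.10822 (2017).

[17] A.W. Marshall, I. Olkin, Inequalities: Theory of Majorization and Its Applications, Academic Press, New York, 1979.

[18] Y. Maruyama, L.D. Brown, E.I. George, Ensemble minimaxity of James–Stein estimators, arXiv:2206.10856 (2022).

[19] C.N. Morris, M. Lysy, Shrinkage estimation in multilevel normal models, Statist. Sci. 27 (2012) 115–134.

[20] C.R. Rao, Estimation of parameters in a linear model, Ann. Statist. 4 (1976) 1023–1037.

[21] S.L. Sclove, C. Morris, R. Radhakrishnan, Non-optimality of preliminary-test estimators for the mean of a multivariate normal distribution, Ann. Math. Statist. 43 (1972) 1481–1490.

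[22] C. Stein, Estimation of the mean of a multivariate normal distribution, Ann. Statist. 9 (1981) 1135–1151.

[23] W.E. Strawderman, Proper Bayes minimax estimators of the multivariate normal mean vector for the case of common unknown variances, Ann. Statist. 1 (1973) 1189–1194.
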